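# The confusion matrix determines a softmax classifier: a free energy approach

Claude

*Autonomous unpublished manuscript*

## Abstract

For a linear softmax network with Gaussian inputs, the nonlinearity of training is carried by one matrix $G$, the averaged Jacobian of the softmax. The multitask theory of Lee and Ndirango replaces $G$ by an isotropic approximation. We ask how much of the classifier the exact matrix remembers. With five or more classes, $G$ alone does not determine the classifier. Together with the class frequencies it always does: the confusion matrix determines the biases, and the weights up to an orthogonal change of input coordinates. The reason is that, at fixed class frequencies, the quenched free energy is strictly concave in the covariance of the logits. This holds for every number of classes, every correlation structure and every positive temperature. As consequences, the multitask benefit is bracketed by two regression benefits, and every locally optimal narrow trunk is the leading eigenspace of an explicit matrix. Concavity also shows that the mean overlap of a finite zero-field Gaussian Ising spin glass increases on cooling, and that the squared Wasserstein distance from any distribution to a Gaussian is convex in the Gaussian's covariance.

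## 1 Introduction

Learning in deep linear networks is well understood for squared loss, where the singular value decomposition describes the minima, the dynamics and the transfer between tasks [2, 3, 4]. Lee and Ndirango [1] carried this program over to softmax classifiers with Gaussian inputs. In their equations the regression residual $C-W$ becomes $C-G(W)W$, where $G$ averages the softmax Jacobian over the inputs. The matrix $G$ has no closed form, and they approximate it by a multiple of the centering projector. Later work obtains tractable equations from special initializations [5] or at late times [6].

We ask whether the exact matrix $G$ determines the classifier that produced it. Its off-diagonal entries are, up to sign, the rates at which the model confuses pairs of classes. The question is therefore whether confusion rates fix the geometry of the class vectors. We show that they do, provided that the class frequencies are also known. Equivalently, a logistic-normal distribution is determined by its mean and covariance. These moments are usually handled by approximation [7, 8], and we know of no earlier proof of identifiability for a general number of classes.

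The answer comes from the second derivative of a Gaussian free energy with respect to its covariance. The first derivative underlies the classical Gaussian comparison inequalities. Recent work bounds the free energy itself [9] and compares Gaussian maxima with those of the regular simplex [10]. Concavity results are known for the mutual information of Gaussian channels [11], and for the limiting free energy of mixed $p$-spin models as a function of the squared inverse temperature [12]. The latter result uses the Parisi formula, and for other disordered systems this concavity is a hypothesis in [13]. Our theorem requires no limit and no structure in the covariance.

The proof identifies the second derivative with a curvature operator from Hessian geometry [14]. The preservation of its sign under Gaussian averaging is an instance of the matrix-valued Prékopa principle of Berndtsson, Raufi and Cordero-Erausquin [15, 16, 17]. We prove the strict form that we need directly, by a martingale version of Hamilton's null-eigenvector argument [18].

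Section 2 sets up the model. Section 3 states the concavity and identifiability theorems and their single task consequences. Section 4 treats multitask networks, and Section 5 lists open questions. The longer proofs are in the appendices.

## 2 Theoretical Underpinnings

There are $K\ge2$ classes, and the input is $X\sim N(0,I_d)$. All losses are population losses. The softmax ignores a common shift of the logits, so we take biases and the columns of all output weight matrices in
$$\mathbb V=\Big\{z\in\mathbb R^K:\sum_c z_c=0\Big\}.$$
We write $\Pi$ for the projector onto $\mathbb V$, $\mathcal S$ for the symmetric operators on $\mathbb V$, and $\mathcal S_+$ for the positive semidefinite ones. Inverses are taken on $\mathbb V$, and $\langle M,M'\rangle=\operatorname{tr}(M^TM')$.

### 2.1 Teacher Network

The teacher in [1] labels an input by the largest entry of $\hat\Sigma X$, where $\hat\Sigma$ is a noisy copy of a weight matrix $\overline W$. We allow any rule, deterministic or random, for producing a label $y$ from $X$. The student sees the teacher only through
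$$\pi_c=\mathbb P(y=c),\qquad C=\mathbb E[e_yX^T].$$
Classes that never occur are discarded, so every $\pi_c$ is positive.

### 2.2 Student Network

The student has composite weight $W=W^{32}W^{21}$, bias $b$, and output $p=\operatorname{softmax}(WX+b)$. The students of [1] are the case $b=0$. The law of $p$ depends on $W$ through the Gram matrix $Q=WW^T\in\mathcal S_+$. Define the quenched free energy
$$F(b,Q)=\mathbb E\log\sum_c e^{b_c+Y_c},\qquad Y\sim N(0,Q).$$
The cross-entropy loss and its gradient are
$$\mathcal L(W,b)=F(b,WW^T)-\langle C,W\rangle-\pi\cdot b,\qquad \nabla_W\mathcal L=GW-C, \tag{1}$$
where
$$G=G(b,Q)=\nabla_b^2F=\mathbb E[\operatorname{diag}(p)-pp^T].$$
This matrix is positive definite on $\mathbb V$.

The *confusion matrix* of the classifier is $\Gamma=\mathbb E[pp^T]$. It is the joint law of two labels drawn independently from the model on the same input. Its row sums are the model's class frequencies $m=\mathbb Ep$, and $G=\operatorname{diag}(m)-\Gamma$. Knowing $\Gamma$ is therefore the same as knowing $m$ and $G$.

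### 2.3 Free Energy at Fixed Class Frequencies

For a positive probability vector $\pi$, set
$$\Phi_\pi(Q)=\min_{b\in\mathbb V}\ \{F(b,Q)-\pi\cdot b\}. \tag{2}$$
The objective is strictly convex in $b$. By Jensen's inequality it is at least $\max_cb_c-\pi\cdot b$, so it is coercive uniformly in $Q$. Hence the minimizer $b_\pi(Q)$ is unique and continuous in $Q$. It is characterized by $m=\pi$. We write $G_\pi(Q)=G(b_\pi(Q),Q)$.

After its bias has been fitted, a student has loss
$$\overline{\mathcal L}(W)=\min_b\mathcal L(W,b)=\Phi_\pi(WW^T)-\langle C,W\rangle. \tag{3}$$

## 3 Single Task Classifiers: Geometry v/s Confusion

### 3.1 Concavity

**Theorem 1.** *For every $K\ge2$ and every positive $\pi$, the function $\Phi_\pi$ is strictly concave on $\mathcal S_+$. For distinct $Q,Q'\in\mathcal S_+$,*
$$\Phi_\pi(Q')<\Phi_\pi(Q)+\tfrac12\langle G_\pi(Q),\,Q'-Q\rangle. \tag{4}$$

The proof is in Appendix A. The Hessian of $\Phi_\pi$ equals $-\frac14\mathcal R$ for a curvature operator $\mathcal R$, which is explicitly positive at $Q=0$. As the Gaussian disorder is turned on, $\mathcal R$ obeys a heat equation with a negative source term. That term is quadratic in $\mathcal R$ itself, so it cannot push an eigenvalue to zero.

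### 3.2 Identifiability

**Theorem 2.**

*(a) If two classifiers $(W,b)$ and $(W',b')$ on $\mathbb R^d$ have the same confusion matrix, then $b'=b$ and $W'=WO$ for an orthogonal matrix $O$. Given $m$ and $G$, the matrix $WW^T$ is the unique maximizer over $\mathcal S_+$ of the concave function*
$$Q\mapsto 2\Phi_m(Q)-\langle G,Q\rangle.$$

*(b) The class frequencies cannot be dropped, even when the bias is known to vanish. For every $K\ge5$ there are distinct $Q,Q'\in\mathcal S_+$ with $G(0,Q)=G(0,Q')$, and $F(0,\cdot)$ is not concave.*

The proof is in Appendix B. By part (a), every permutation of the classes that preserves $\Gamma$ also preserves $b$ and $WW^T$. In particular, for a class-balanced classifier, the isotropic form $G\propto\Pi$ used in [1] is exact precisely when $WW^T\propto\Pi$, that is, when the class vectors form a regular simplex.

### 3.3 Cross-entropy and least squares

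For positive definite $G\in\mathcal S$, define the weighted regression loss
$$J_G(W)=\tfrac12\big\|G^{1/2}W-G^{-1/2}C\big\|_F^2.$$

**Corollary 3.** *Let $G=G_\pi(WW^T)$. For every $W'$,*
$$\overline{\mathcal L}(W')-\overline{\mathcal L}(W)\le J_G(W')-J_G(W), \tag{5}$$
*with equality exactly when $W'W'^T=WW^T$.*

*Proof.* The right side equals $\frac12\langle G,W'W'^T-WW^T\rangle-\langle C,W'-W\rangle$. Apply (3) and (4). ∎

Freezing $G$ in (1) thus gives a regression problem that majorizes the classification problem globally. For example, the update $W\mapsto G^{-1}C$, followed by refitting the bias, lowers the loss by at least $J_G(W)$.

Böhning's standard quadratic bound [19] uses the matrix $\Pi/2$. With balanced classes, $G\preceq\operatorname{diag}(\pi)-\pi\pi^T=\Pi/K$, so the curvature in (5) is smaller by a factor of at least $K/2$. It cannot be lowered further when $W$ has a kernel: if $Wv=0$ and $W'=W+\epsilon uv^T$, the two sides of (5) differ by $O(\epsilon^4)$. For two classes, the idea of obtaining a quadratic bound from concavity in a squared variable is that of Jaakkola and Jordan [20].

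### 3.4 Spin glasses and hard labels

The analysis in [1] treats the logits as correlated random energies. For spin glasses, symmetry fixes the class frequencies automatically.

**Corollary 4.** *Let $I$ range over any family of nonempty subsets of $\{1,\dots,n\}$, let $\sigma_I=\prod_{i\in I}\sigma_i$, and let the $g_I$ be independent standard Gaussians. Then*
$$(v_I)\mapsto\mathbb E\log\sum_{\sigma\in\{\pm1\}^n}\exp\Big(\sum_I\sqrt{v_I}\,g_I\sigma_I\Big)$$
*is strictly concave on the nonnegative orthant. For $v\ne0$, the mean overlap $\sum_Iv_I\,\mathbb E\langle\sigma_I\rangle_\beta^2$ is strictly increasing in $\beta\ge0$, where $\langle\cdot\rangle_\beta$ is the Gibbs average at inverse temperature $\beta$.*

*Proof.* The covariance $Q_{\sigma\sigma'}=\sum_Iv_I\sigma_I\sigma'_I$ lies in $\mathcal S_+$ and is an injective linear function of $v$. It is invariant under spin flips, which act transitively. Thus $b=0$ gives uniform frequencies, and the displayed function is $\Phi_\pi(Q)$ for uniform $\pi$. Along the ray $\beta^2v$, its derivative in $\beta^2$ is $\frac12\sum_Iv_I(1-\mathbb E\langle\sigma_I\rangle_\beta^2)$, which must strictly decrease. ∎

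This covers the zero-field Sherrington–Kirkpatrick and Edwards–Anderson models at every finite size. Concavity also survives the limit from softmax to argmax.

**Theorem 5.**

*(a) Consider hard classifiers $y=\arg\max_c(WX+b)_c$ with $WW^T$ invertible on $\mathbb V$. The class frequencies $m$ and the Jacobian $\partial m/\partial b$ determine $b$ and $WW^T$.*

*(b) For every probability measure $\mu$ on $\mathbb R^d$ with finite second moment, the squared Wasserstein distance $\mathcal W_2^2(N(0,\Sigma),\mu)$ is convex in $\Sigma\succeq0$.*

*(c) Let $Y_1,\dots,Y_k$ have any joint law with marginals $Y_i\sim N(0,\Sigma_i)$, and let $\lambda$ be a probability vector. For every convex $\varphi:\mathbb R^d\to\mathbb R$,*
$$\mathbb E\,\varphi\Big(\sum_i\lambda_iY_i\Big)\le\mathbb E\,\varphi(Y),\qquad Y\sim N\Big(0,\sum_i\lambda_i\Sigma_i\Big).$$

The proof is in Appendix C. The subgaussian comparison theorem, in van Handel's form [21], gives (c) with $Y$ multiplied by a universal constant. That argument also works with a fixed law for the maximizing index, an idea going back to Fernique. The constant one in (c) is optimal, as identical $Y_i$ show.

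## 4 Multitask Generalization: Classification v/s Regression

Now each task $t$ has its own statistics $(\pi_t,C_t)$, head $W_t^{32}$ and bias $b_t$. The trunk is shared, so $W_t=W_t^{32}W^{21}$, and the training loss is the sum of the task losses. Table 1 summarizes the results.

**Table 1: Consequences for multitask networks**

| | Quantity | Conclusion | Statement |
|---|---|---|---|
| (a) | Task relatedness | Determined by output statistics | Corollary 6 |
| (b) | Multitask benefit | Lies between two regression benefits | Corollary 7 |
| (c) | Locally optimal narrow trunk | Leading eigenspace, with a strict gap | Theorem 8 |

### 4.1 Task Relatedness

For two classifiers with compact SVDs $W_t=U_tS_tV_t^T$, relatedness is defined in [1, 4] by $r_{AB}=V_B^TV_A$. This definition refers to the weights, but the quantity can be recovered without seeing weights or inputs.

**Corollary 6.** *Draw two labels from each of two softmax classifiers, independently given a common input. The joint law of the four labels determines $r_{AB}$, up to the choice of singular bases.*

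*Proof.* The product $p^A\otimes p^B$ is a softmax classifier on pairs of classes, with class vectors $w^A_c+w^B_{c'}$. The law in question is its confusion matrix, so Theorem 2 gives its Gram matrix. The class vectors of each task sum to zero. Averaging over indices therefore recovers $W_AW_A^T$, $W_BW_B^T$ and $W_BW_A^T=U_BS_Br_{AB}S_AU_A^T$. ∎

### 4.2 Multitask Benefit

Let $\widetilde W_A$ and $W_A$ be the weights produced by single task and joint training, with any stopping rules. We evaluate both on the noise-free labels of task $A$, with biases fitted to those labels. Here $\pi$ and $C$ denote the noise-free statistics, and the benefit is
$$MT_{A\leftarrow B}=\overline{\mathcal L}(\widetilde W_A)-\overline{\mathcal L}(W_A).$$
Let $\widetilde G$ and $G$ be the values of $G_\pi$ at the two students. Applying (5) at each student gives the following.

**Corollary 7.** *The benefit satisfies*
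$$J_{\widetilde G}(\widetilde W_A)-J_{\widetilde G}(W_A)\ \le\ MT_{A\leftarrow B}\ \le\ J_{G}(\widetilde W_A)-J_{G}(W_A).$$

Put $\Delta=W_A-\widetilde W_A$. The convexity argument of [1], applied to $\overline{\mathcal L}$, bounds the benefit above by $\langle C-\widetilde G\widetilde W_A,\Delta\rangle$. Expanding our lower bound controls the error of that estimate:
$$0\le\langle C-\widetilde G\widetilde W_A,\Delta\rangle-MT_{A\leftarrow B}\le\tfrac12\operatorname{tr}(\Delta^T\widetilde G\Delta).$$
Only the single task matrix $\widetilde G$ appears, and $\Delta$ need not be small.

### 4.3 Narrow trunks

When the trunk cannot carry all relevant input directions, the tasks compete for it. For regression, the theorem of Baldi and Hornik [2] says that the leading singular directions win. The classification counterpart is as follows.

**Theorem 8.** *Suppose the trunk has width $k\ge1$ and the matrix obtained by stacking the $C_t$ has rank greater than $k$. At a local minimum of the multitask loss over all weights and biases, put*
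$$G_t=G(b_t,W_tW_t^T),\qquad M=\sum_tC_t^TG_t^{-1}C_t.$$
*Then the $k$-th largest eigenvalue of $M$ is strictly greater than the next one. The row space of $W^{21}$ is the span of the $k$ leading eigenvectors. If $P$ projects onto this space, then $W_t=G_t^{-1}C_tP$.*

The proof is in Appendix D. The strict gap has no counterpart in regression, where eigenvalues may tie. It comes from strict concavity, much as in the theorem on unfilled shells in Hartree–Fock theory [22]. Since $M$ depends on the minimum, Theorem 8 does not say that local minima are global.

Suppose two argmax teachers with $r_{AB}=0$ produce the training labels. The rows of $C_A$ and $C_B$ then lie in orthogonal subspaces, so $M$ is block diagonal. By the strict gap, $P$ is block diagonal too. Every locally optimal narrow trunk is therefore an orthogonal sum of directions serving only $A$ and directions serving only $B$.

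## 5 Discussion and future directions

Once the bias is fitted, the softmax free energy is convex in $W$ and strictly concave in $WW^T$. The second property makes the confusion matrix a complete description of the classifier, and it lets regression arguments apply to cross-entropy without an approximation of $G$.

Three questions remain open. We do not know whether $G$ alone determines a bias-free classifier when $K=3$ or $4$. We have not quantified how the conditioning of the inverse problem depends on $K$ and on the weight norm. Finally, the proof uses the Gaussian heat identity, and we do not know which other input distributions admit an analogue of Theorem 2.

# Appendices

## Notation

- We write $f(z)=\log\sum_ce^{z_c}$ and $p(z)=\operatorname{softmax}(z)$.
- The symbols $\nabla$, $D^j$ and $\partial_u$, for $u\in\mathbb V$, denote derivatives in $b\in\mathbb V$.
- A matrix argument of $D^jF$ fills two slots. For example, $D^4F[H,H']=\sum H_{ij}H'_{kl}\,\partial_{ijkl}F$.

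## A Concavity of the Free Energy

### A.1 The Hessian as a curvature operator

All derivatives of $f$ of positive order are bounded. Gaussian interpolation therefore shows that, along any segment $Q+sH$ in $\mathcal S_+$, the function $F$ is smooth in $(b,s)$ up to the endpoints, with
$$\partial_sF=\tfrac12\langle H,\nabla^2F\rangle. \tag{6}$$
Every $b$-derivative of $F$ satisfies the same identity.

At a point $(b,Q)$, and for $H\in\mathcal S$, define
$$h=\nabla\langle H,G\rangle,\qquad \eta=G^{-1}h,\qquad \mathcal RH=\partial_\eta G-\nabla^2\langle H,G\rangle. \tag{7}$$
Here $\partial_\eta G=D^3F[\cdot,\cdot,\eta]$. If $h'$ is the vector associated with $H'$, then
$$\langle H',\mathcal RH\rangle=h'^TG^{-1}h-D^4F[H',H]. \tag{8}$$
Thus $\mathcal R=\mathcal R(b,Q)$ is a self-adjoint linear operator on $\mathcal S$.

Along the segment, let $b(s)=b_\pi(Q+sH)$. Differentiating the condition $m=\pi$ and using (6) gives $b'(s)=-\eta/2$. Consequently
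$$\frac{d}{ds}\Phi_\pi=\tfrac12\langle H,G\rangle,\qquad
\frac{d^2}{ds^2}\Phi_\pi=\tfrac14D^4F[H,H]+\tfrac12h\cdot b'=-\tfrac14\langle H,\mathcal RH\rangle. \tag{9}$$
It suffices to prove that $\mathcal R(b,Q)$ is positive definite everywhere.

### A.2 Three lemmas

**Lemma A1.** *At $Q=0$, we have $\langle H,\mathcal RH\rangle=2\operatorname{tr}(HGHG)$.*

*Proof.* Draw a class $c$ from $p(b)$ and put $\zeta=e_c-p(b)$. The derivatives of $f$ of order at least two are the cumulants of $\zeta$. Hence
$$G=\mathbb E\,\zeta\zeta^T,\qquad h=\operatorname{Cov}(\zeta,\ \zeta^TH\zeta),$$
$$D^4f[H,H]=\operatorname{Var}(\zeta^TH\zeta)-2\operatorname{tr}(HGHG). \tag{10}$$
Every function of $c$ is an affine function of $\zeta$. The linear regression of $\zeta^TH\zeta$ on $\zeta$ therefore has no residual, which means that $h^TG^{-1}h=\operatorname{Var}(\zeta^TH\zeta)$. Substitute into (8). ∎

Now fix $Q\in\mathcal S_+$ and evaluate all quantities at $(b,sQ)$, with $b\in\mathbb V$ and $0\le s\le1$. Put $\square=\partial_s-\frac12\langle Q,\nabla^2\rangle$.

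**Lemma A2.** *For fixed $H\in\mathcal S$ and $N=\mathcal RH$,*
$$\square\,\langle H,\mathcal RH\rangle=-\operatorname{tr}(QNG^{-1}N). \tag{11}$$

*Proof.* By (6), the operator $\square$ annihilates $G$, $h$ and $D^4F[H,H]$. It remains to apply it to $a=h^TG^{-1}h$. For a derivative $\partial$ in any fixed direction of $(b,s)$,
$$\partial\eta=G^{-1}\big(\partial h-(\partial G)\eta\big),\qquad \partial a=2\eta\cdot\partial h-\eta^T(\partial G)\eta,$$
$$\partial^2a=2\eta\cdot\partial^2h-\eta^T(\partial^2G)\eta+2(\partial\eta)^TG\,\partial\eta.$$
Write $Q=\sum_jq_jq_j^T$ with $q_j\in\mathbb V$. Since $\square h=0$ and $\square G=0$, these identities give
$$\square a=-\sum_j(\partial_{q_j}\eta)^TG\,\partial_{q_j}\eta.$$
Symmetry of $D^3F$ gives $(\partial_qG)\eta=(\partial_\eta G)q$. Comparing with (7), we obtain
$$\partial_q\eta=-G^{-1}Nq. \tag{12}$$
This proves (11). ∎

**Lemma A3.** *There is a constant $L$, depending only on $K$ and $Q$, such that*
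$$\|\mathcal RH\|+\|G^{-1}\mathcal RH\|\le L\|H\|$$
*for all $b\in\mathbb V$, $s\in[0,1]$ and $H\in\mathcal S$.*

*Proof.* We have
$$e^{-2|Y|}p_c(b)\le p_c(b+Y)\le e^{2|Y|}p_c(b).$$
Also, each derivative of $p_c$ is $p_c$ times a polynomial in $p$. Let $v$ be either $D^3F[\cdot,u_1,u_2]$ or $D^4F[\cdot,u_1,u_2,u_3]$, with unit vectors $u_i$. Averaging over $Y\sim N(0,sQ)$ gives constants $L_1,\kappa>0$, independent of $b$, $s$ and the $u_i$, with
$$|v_c|\le L_1p_c(b),\qquad -G_{cc'}\ge\kappa\,p_c(b)p_{c'}(b)\quad(c\ne c').$$
Let $x=G^{-1}v\in\mathbb V$, and choose $c$ maximizing $x_c$. Then
$$L_1p_c(b)\ge v_c=\sum_{c'\ne c}(-G_{cc'})(x_c-x_{c'})\ge\kappa\,p_c(b)\big(x_c-p(b)\cdot x\big).$$
The same argument at a minimizing index shows that $\max x-\min x\le2L_1/\kappa$. The entries of $x$ sum to zero, so $x$ is uniformly bounded.

Applied to $h=D^3F[\cdot,H]$, this bounds $\eta$ by a multiple of $\|H\|$. Applied to
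$$(\mathcal RH)q=D^3F[\cdot,\eta,q]-D^4F[\cdot,q,H],$$
it then bounds $G^{-1}\mathcal RH$. Finally, $G$ is bounded, so $\mathcal RH$ is too. ∎

### A.3 Proof of Theorem 1

Fix $b$, $Q$ and $H\ne0$. Let $B_t$ be a standard Brownian motion in $\mathbb V$. For $0\le t\le1$, write $G_t$ and $\mathcal R_t$ for the values of $G$ and $\mathcal R$ at
$$\big(b+Q^{1/2}B_t,\ (1-t)Q\big).$$
Define $H_t\in\mathcal S$ pathwise by the linear differential equation
$$H_0=H,\qquad \dot H_t=-\tfrac14\big(QN_tG_t^{-1}+G_t^{-1}N_tQ\big),\qquad N_t=\mathcal R_tH_t.$$
Its coefficients are continuous and adapted, and by Lemma A3 they are bounded by a deterministic constant. Hence $H_t$ is adapted, bounded and never zero.

By Itô's formula and Lemma A2, the drift of $\langle H_t,\mathcal R_tH_t\rangle$ is
$$2\langle\dot H_t,N_t\rangle+\operatorname{tr}(QN_tG_t^{-1}N_t)=0.$$
The process is a bounded local martingale, hence a martingale. At $t=1$ the remaining covariance is zero, so Lemma A1 gives
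$$\langle H,\mathcal R(b,Q)H\rangle=2\,\mathbb E\big\|G_1^{1/2}H_1G_1^{1/2}\big\|_F^2>0.$$
By (9), $\Phi_\pi$ has a strictly negative second derivative along every nontrivial segment of $\mathcal S_+$. This proves strict concavity and (4). ∎

## B Identifiability

### B.1 Proof of Theorem 2(a)

Two classifiers with the same confusion matrix have the same $m$ and $G$. Their biases are $b_m(Q)$ and $b_m(Q')$, so $G_m(Q)=G_m(Q')$. If $Q\ne Q'$, adding (4) to the same inequality with $Q$ and $Q'$ exchanged gives
$$\langle G_m(Q)-G_m(Q'),\,Q'-Q\rangle>0,$$
a contradiction. Thus $Q=Q'$ and $b=b'$. Matrices of the same size with equal Gram matrices differ by an orthogonal factor on the right. The variational characterization is a rearrangement of (4). ∎

### B.2 Proof of Theorem 2(b)

Put $n=K-1$ and $u=\Pi e_K$. Let $H_1$ be the projector onto $\{z\in\mathbb V:z_K=0\}$, and let $H_2=uu^T$. These two matrices span the elements of $\mathcal S$ that are invariant under permutations of the first $n$ classes. Define
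$$\psi(q,a)=F(0,\,qH_1+aH_2),\qquad q,a\ge0.$$
On this family $G$ is also invariant, so it is determined by the gradient of $\psi$, which equals $\frac12(\langle H_1,G\rangle,\langle H_2,G\rangle)$. The Hessian of $\psi$ has entries $\frac14D^4F[H_i,H_j]$ and is continuous on the closed quadrant. We show that its determinant takes both signs.

*At the origin.* The matrix $\Pi$ belongs to the span of $H_1$ and $H_2$, and (10) gives $D^4f[\Pi,\Pi]=-2n/K^2<0$. On the other hand, $D^4f[H_2,H_2]$ is the fourth cumulant of a Bernoulli variable with mean $1/K$:
$$D^4f[H_2,H_2]=\frac n{K^2}\Big(1-\frac{6n}{K^2}\Big)>0\qquad(K\ge5).$$
So the determinant is negative, and $F(0,\cdot)$ is not concave.

*At $(0,a)$ with $a$ large.* Along the line $z=xu$, the derivative $\rho(x)=\frac d{dx}p_K(xu)$ is a logistic probability density. On this line,
$$\langle H_2,\nabla^2f\rangle=\rho,\qquad \langle H_1,\nabla^2f\rangle=\frac{n-1}{n}(1-p_K).$$
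Let $\gamma_a$ be the density of $N(0,a)$. By (6) and integration by parts,
$$\psi_{aa}(0,a)=\frac14\int\rho\,\gamma_a'',\qquad \psi_{qa}(0,a)=\frac{n-1}{4n}\int\rho\,\gamma_a'.$$
Dominated convergence shows that $a^{3/2}\psi_{aa}$ tends to a negative constant and that $\psi_{qa}=O(a^{-3/2})$.

As $a\to\infty$, the output $p$ tends to $e_K$ or to the uniform law on the first $n$ classes, each with probability $1/2$. Since $D^4f$ is a polynomial in $p$, (10) gives $\psi_{qq}(0,a)\to-(n-1)/(4n^2)$. The determinant is therefore positive for large $a$.

By continuity, both signs occur in the open quadrant. A continuous injection from a connected open subset of the plane into the plane has constant local degree. Hence the gradient of $\psi$ is not injective, and neither is $G(0,\cdot)$. ∎

## C Zero Temperature

Define $F^0(b,Q)=\mathbb E\max_c(b_c+Y_c)$, and define $\Phi^0_\pi$ from it as in (2). Since
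$$0\le\beta^{-1}F(\beta b,\beta^2Q)-F^0(b,Q)\le\beta^{-1}\log K,$$
the function $\Phi_\pi^0$ is the uniform limit of $\beta^{-1}\Phi_\pi(\beta^2Q)$. By Theorem 1 it is concave.

### C.1 Proof of Theorem 5(a)

For $Q$ invertible on $\mathbb V$, the function $F^0$ is smooth and satisfies (6). In this subsection, $G$, $\eta$ and $\mathcal R$ are formed from $F^0$. Differentiating the Gaussian density gives
$$G=\frac{\partial m}{\partial b}=\mathbb E\big[e_y(Q^{-1}Y)^T\big],\qquad y=\arg\max_c(b_c+Y_c). \tag{13}$$
For nonzero $u\in\mathbb V$, the quantity $u^TGu$ is the Gaussian convolution of the nonzero positive measure $\partial_u^2\max$. Thus $G$ is positive definite. All class frequencies are positive, and the calculations leading to (9), (11) and (12) apply unchanged. Concavity of each $\Phi_\pi^0$ gives $\mathcal R\succeq0$ for every $b$ and every invertible $Q$.

Suppose $\langle H,\mathcal R(b_0,Q)H\rangle=0$. Put $w(b,s)=\langle H,\mathcal R(b,sQ)H\rangle\ge0$ for $0<s\le1$. Since $\mathcal R\succeq0$, we have $\|\mathcal RH\|^2\le\|\mathcal R\|\,w$. By (11), on every compact cylinder $\square w\ge-Lw$ for some constant $L$. The parabolic strong maximum principle gives $w\equiv0$. Hence $\mathcal R(b,Q)H=0$ for all $b$.

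By (12), $\eta$ is constant in $b$. Integrating $h=G\eta$ yields
$$\langle H,G\rangle=\eta\cdot m+\text{constant}.$$
Along $b=t\Pi e_c$ with $t\to\infty$, we have $m\to e_c$, and $G\to0$ by (13). The affine function on the right therefore vanishes at every vertex of the simplex, so $\langle H,G\rangle\equiv0$.

Along $b=t\Pi(e_c+e_{c'})$, formula (13) shows that $G$ tends to a positive multiple of $(e_c-e_{c'})(e_c-e_{c'})^T$. The quadratic form of $H$ thus vanishes on every $e_c-e_{c'}$, and polarization gives $H=0$.

So $\Phi_\pi^0$ is strictly concave on invertible covariances, and the argument of Appendix B.1 applies. ∎

### C.2 Proof of Theorem 5(b) and (c)

First let $\mu=\sum_c\pi_c\delta_{w_c}$ have at least two atoms, and let $W$ have rows $w_c$. For $Y\sim N(0,\Sigma)$, Kantorovich duality states that
$$\max_{\text{couplings with }Z\sim\mu}\mathbb E[Y\cdot Z]=\min_b\Big\{\mathbb E\max_c(w_c\cdot Y+b_c)-\pi\cdot b\Big\}.$$
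Centering the logits subtracts a variable of mean zero, so the right side is $\Phi^0_\pi(\Pi W\Sigma W^T\Pi)$. Hence
$$\mathcal W_2^2(N(0,\Sigma),\mu)=\operatorname{tr}\Sigma+\int|z|^2\,d\mu-2\,\Phi^0_\pi(\Pi W\Sigma W^T\Pi)$$
is convex in $\Sigma$. Such measures are dense in $\mathcal W_2$, which proves (b).

For (c), first take $\varphi(x)=\max_c(w_c\cdot x+b_c)$ with finitely many terms. Let $y$ be a maximizing index at $\sum_i\lambda_iY_i$, and let $\pi$ be its law. Delete the terms with $\pi_c=0$. This leaves the left side of the claim unchanged and can only lower the right side. If one term remains, the two sides are equal.

Otherwise put $Q_i=\Pi W\Sigma_iW^T\Pi$. For every $b'$,
$$\mathbb E[w_y\cdot Y_i]\le\mathbb E\max_c(w_c\cdot Y_i+b'_c)-\pi\cdot b',$$
so $\mathbb E[w_y\cdot Y_i]\le\Phi_\pi^0(Q_i)$. Therefore
$$\mathbb E\,\varphi\Big(\sum_i\lambda_iY_i\Big)\le\sum_i\lambda_i\Phi^0_\pi(Q_i)+\pi\cdot b\le\Phi_\pi^0\Big(\sum_i\lambda_iQ_i\Big)+\pi\cdot b\le\mathbb E\,\varphi(Y).$$
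A general convex $\varphi$ is an increasing limit of finite maxima of affine functions, and monotone convergence completes the proof. ∎

## D Narrow Trunks

We prove Theorem 8. The loss is convex in each bias, so at a local minimum $b_t=b_{\pi_t}(W_tW_t^T)$. The fitted biases are continuous in the weights, so the weights locally minimize $\sum_t\overline{\mathcal L}_t$.

Freeze the $G_t$ at this point. Write $T=W^{21}$, let $U$ stack the matrices $G_t^{1/2}W_t^{32}$, and let $Z$ stack the matrices $G_t^{-1/2}C_t$. Then $M=Z^TZ$ has rank greater than $k$. By Corollary 3, the pair $(U,T)$ also locally minimizes
$$J(U,T)=\tfrac12\|UT-Z\|_F^2.$$
The residual $E=Z-UT$ is nonzero, and stationarity gives $U^TE=0$ and $ET^T=0$.

*The trunk has full rank.* Suppose $a^TT=0$ with $a\ne0$. For every small vector $x$ in the stacked output space, the pair $(U+xa^T,T)$ has the same product, so it is also a local minimum. Stationarity there gives $ax^TE=0$. This forces $E=0$, a contradiction.

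Let $P$ project onto the row space of $T$. From $ET^T=0$ we get $UT=ZP$, that is, $W_t=G_t^{-1}C_tP$. From $U^TE=0$ we get $PM(I-P)=0$, so $P$ commutes with $M$.

*The retained eigenvalues are strictly the largest.* Choose a unit eigenvector $v$ of $M$ in the range of $P$ with the smallest eigenvalue $\lambda$ there. Choose a unit eigenvector $v'$ in the kernel of $P$ with the largest eigenvalue $\lambda'$ there. Since $\operatorname{rank}M>k$, we have $\lambda'>0$.

Suppose $\lambda\le\lambda'$. Rotate the trunk in the plane of $v$ and $v'$, so that its projector becomes
$$P_\theta=P-vv^T+v_\theta v_\theta^T,\qquad v_\theta=v\cos\theta+v'\sin\theta.$$
Refit $U$ by least squares. Because $T$ has full rank, this is a continuous curve of parameters through the local minimum. Along it,
$$W_t(\theta)=G_t^{-1}C_tP_\theta,\qquad J(\theta)-J(0)=-\tfrac12(\lambda'-\lambda)\sin^2\theta\le0.$$
For small $\theta$, local minimality forces equality in (5) for every task. By the equality case of Corollary 3, each $W_t(\theta)W_t(\theta)^T$ is constant, and hence so is $(C_tv_\theta)(C_tv_\theta)^T$.

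This last matrix is a trigonometric polynomial in $\theta$, so it is constant for all $\theta$. The continuous vector $C_tv_\theta$ thus takes at most two values and must be constant. It changes sign under a half turn, so it is zero. In particular $C_tv'=0$ for every $t$, which gives $\lambda'=0$, a contradiction. Hence $\lambda>\lambda'$. ∎
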